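\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times,mdframed,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\LLP}{\mathsf{LLP}}
\newcommand{\MIL}{\mathsf{MIL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Ex}{\mathsf{Ex}}

\title{A Classification of Weak to Strong Learning from Aggregate Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

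\begin{abstract}
A learner with aggregate labels sees bags of instances, each with one function of the hidden binary labels of its members. This function is the sum in \emph{learning from label proportions} (LLP) and the OR in \emph{multiple instance learning} (MIL). The learner must output an instance-level classifier that reproduces the aggregate labels. For bags of size one, Schapire's theorem says that efficient weak learnability implies efficient strong learnability. We determine all the aggregation rules on bags of bounded size for which this implication holds, allowing learners polynomial advice. Assuming LWE and non-uniform Gap-ETH, it holds if and only if the constraint satisfaction problem of the rule is first-order definable or NP-complete.

For LLP the answer is not monotone in the bag size: the implication holds for size one, fails for size two, and holds again for every size $k \geq 3$. The failure is a separation for a concept class, so it rules out every possible use of the weak learner. For $k\geq 3$ the strong learner is obtained from hardness of approximation, and weak accuracy $O(1/\sqrt{k})$ suffices. For MIL we find the exact threshold. A weak learner for bags of size $K$ yields a strong learner for bags of size $k\leq K$ if its accuracy exceeds $1/(2-(1-1/k)^K)$, and under LWE no smaller threshold works. This number is always below $0.613$.
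\end{abstract}

\section{Introduction}

A supervised learner sees instances together with their labels. When labels are sensitive or expensive, it may see only \emph{bags} of instances, each with a single aggregate of the labels in the bag. The aggregate is the sum in \emph{learning from label proportions} (LLP) and the OR in \emph{multiple instance learning} (MIL). The learner must still produce a classifier for individual instances. A bag is \emph{satisfied} if the predicted labels have the given aggregate, and the accuracy of a classifier is the probability that it satisfies a random bag.

Schapire's theorem \cite{Sch90} states that, in supervised learning, an efficient learner of modest accuracy can always be turned into one of arbitrarily high accuracy. Makhija and Saket \cite{MS24} began the study of this phenomenon for aggregate labels. They constructed collections of $2$-sized bags that have a weak classifier under every reweighting but no strong classifier. The weak accuracy can be any constant below $1$ for LLP and any constant below $2/3$ for MIL. They also showed that an LLP weak learner for unions of many bags gives a strong learner for the original bags, where the unions grow as the target error shrinks.

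These results do not decide whether Schapire's theorem survives aggregation. In the PAC model the labels come from a true concept, so a perfect classifier always exists and the only issue is whether a good one can be found efficiently. Moreover, an algorithm need not restrict itself to reweighting. It may form new bags, guess labels, or inspect the code of the weak learner. The basic question is therefore:

\smallskip
\emph{for which aggregation rules does efficient weak learnability imply efficient strong learnability?}
\smallskip

We answer it for every rule on bags of bounded size with binary instance labels, under one cryptographic and one complexity assumption. A rule defines a constraint satisfaction problem (CSP), whose constraints are the bags. The implication holds when this CSP is very easy (first-order definable) and when it is very hard (NP-complete), and it fails in every case between. In particular, it fails for LLP with bags of size two and holds for LLP with any other constant bound on the bag size.

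For MIL, \cite{MS24} left open whether accuracies in $[2/3,1)$ can be boosted, and whether weak learners for larger bags help. Both are cases of a second question:

\smallskip
\emph{how accurate must a weak MIL learner be?}
\smallskip

We give the exact threshold for every pair of bag sizes. For bags of size two it is $4/7$. It lies below the $2/3$ barrier for reweighting because a learner can assemble new negative bags.

\subsection{Previous Related Work}

{\bf Multiple Instance Learning (MIL).} The model is due to Dietterich et al.~\cite{DLL97}. Blum and Kalai \cite{BK98} reduced the case of independently drawn instances to learning with noise. For arbitrary bags, Sabato and Tishby \cite{ST12} start from an agnostic instance-level learner and apply boosting at the level of bags. Their output is a vote of bag-level predictions, which need not come from any labeling of the instances.

\smallskip\noindent
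{\bf Learning from Label Proportions (LLP).} Yu et al.~\cite{YCKJC14} proved generalization bounds for LLP. Saket \cite{Sak21,Sak22} and Guruswami and Saket \cite{GS23} gave approximation algorithms and hardness results for halfspaces, disjunctions and parities with small bags. Fish and Reyzin \cite{FR20} proved hardness results in a model with a single bag.

\smallskip\noindent
{\bf Boosting.} Following \cite{Sch90,FS97}, boosting methods were proposed for MIL \cite{AO04} and LLP \cite{QMT18}. The closest work to ours is \cite{MS24}, described above. In the supervised setting, Bressan et al.~\cite{BBC26} recently characterized the guarantees on false positives and false negatives that can be boosted. There the guarantees that cannot be boosted are exactly those attainable by random guessing. With aggregate labels, we find learners of accuracy $0.999$ whose error cannot be driven to zero.

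\smallskip\noindent
{\bf Constraint Satisfaction.} Schaefer \cite{Sch78} classified the Boolean CSPs as tractable or NP-complete. A CSP is first-order definable exactly when it has \emph{finite duality}, defined below \cite{Ats08,Ros08}. Larose, Loten and Tardif \cite{LLT07} characterized these CSPs algebraically.

\subsection{Problem Definition and Our Results}

A \emph{language} $\Gamma$ is a finite set of nonempty relations $R\subseteq\bits^j$, possibly of different arities $j\geq1$. A $\Gamma$-\emph{bag} over a set $X$ is a tuple $(x_1,\dots,x_j;R)$ with $x_1,\dots,x_j\in X$ and $R\in\Gamma$ of arity $j$. A function $h:X\to\bits$ \emph{satisfies} it if $(h(x_1),\dots,h(x_j))\in R$. An aggregation rule gives a language by taking, for each bag size and aggregate label, the set of label tuples with that aggregate. We write $\LLP_k$ and $\MIL_k$ for the languages of the sum and the OR on bags of size at most $k$. Instances may repeat within a bag; Appendix~\ref{app:sets} discusses bags that are sets.

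A \emph{concept class} is a sequence $\mc{C}=(\mc{C}_n)$, where $\mc{C}_n$ is a possibly empty set of functions $\bits^n\to\bits$. A distribution over $\Gamma$-bags is \emph{realizable} if one $c\in\mc{C}_n$ satisfies every bag in its support. A $\gamma$-\emph{learner} for $\mc{C}$ from $\Gamma$ is a randomized $\poly(n)$-time algorithm that receives independent bags from any realizable distribution and, with probability at least $2/3$, outputs a circuit of accuracy at least $\gamma$ on that distribution. A learner may use polynomial advice depending only on $n$, and is \emph{uniform} if it uses none.

As in \cite{MS24}, strong accuracy means accuracy $1-\eps$ for an arbitrarily small constant $\eps$. Thus $\mc{C}$ is \emph{strongly learnable} from $\Gamma$ if it has a $(1-\eps)$-learner for every constant $\eps>0$. We call $\Gamma$ \emph{boostable} if there is $\gamma<1$ such that every class with a $\gamma$-learner from $\Gamma$ is strongly learnable from $\Gamma$.

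Two properties of $\Gamma$ determine the answer. It has \emph{finite duality} if there is $m$ such that every unsatisfiable finite collection of $\Gamma$-bags contains an unsatisfiable subcollection of at most $m$ bags. It is \emph{Schaefer} if its relations are all Horn, all dual Horn, all definable by $2$-CNFs, or all affine over $\F_2$. For example:
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item $\LLP_1$ and $\MIL_k$ have finite duality. A collection of MIL bags is unsatisfiable exactly when every member of some positive bag occurs in a negative bag.
\item $\LLP_2$ is affine. It does not have finite duality, because an odd cycle of bags with sum $1$ is minimally unsatisfiable. The same holds for the parity rule on bags of size at most $k$, for any $k\geq2$.
\item $\LLP_k$ for $k\geq3$ has neither property, since it contains $\LLP_2$ and the $1$-in-$3$ relation.
\end{itemize}

We use two assumptions. By \emph{LWE} we mean that learning with errors, with subexponential modulus-to-noise ratio, is hard for polynomial-size circuits. It enters only through Theorem~\ref{thm:crypto}. By \emph{Gap-ETH} we mean the following non-uniform form of the hypothesis of \cite{Din16,MR17}. There are constants $\zeta,\beta,C>0$ such that, for all large $d$, no circuit of size $2^{\beta d}$ distinguishes satisfiable $3$-CNFs with $d$ variables and at most $Cd$ clauses from those in which every assignment satisfies less than a $1-\zeta$ fraction of the clauses.

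\subsubsection{Our Results}

\begin{theorem}[Classification]\label{thm:main}
Assume LWE and Gap-ETH. A language is boostable if and only if it has finite duality or is not Schaefer. In particular, $\LLP_k$ is boostable if and only if $k\neq2$.
\end{theorem}

By \cite{Sch78,Ats08,Ros08}, the condition says that the CSP of $\Gamma$ is first-order definable or NP-complete. Theorem~\ref{thm:main} is the conjunction of the next three theorems. The first is proved in Section~\ref{sec:tractable}.

\begin{theorem}[Impossibility for intermediate languages]\label{thm:imposs}
Assume LWE. Let $\Gamma$ be Schaefer and without finite duality. For every $\gamma<1$ there are $\eps>0$ and a class of polynomial-size circuits that has a uniform $\gamma$-learner from $\Gamma$ but no $(1-\eps)$-learner from $\Gamma$.
\end{theorem}

The weak learner works on every realizable distribution, and the lower bound allows arbitrary circuits as hypotheses. Some assumption is necessary: if $\mathrm{P}=\mathrm{NP}$, a small circuit satisfying the sample can be found efficiently. The next theorem, proved in Section~\ref{sec:hard}, shows that this separation disappears when the bags become more expressive.

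\begin{theorem}[Weak to strong learning from hardness]\label{thm:hard}
Assume Gap-ETH. Let $\Gamma$ be neither Schaefer nor of finite duality. There is $\gamma<1$ such that the following holds for every class $\mc{C}$ with a $\gamma$-learner from $\Gamma$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item For every constant $\eps>0$ there is a polynomial-time algorithm with advice that takes \emph{unlabeled} samples from any distribution $\mu$ on $\bits^n$ and outputs a list of circuits. For each $c\in\mc{C}_n$, with probability at least $0.9$ the list contains $h$ with $\Pr_{x\sim\mu}[h(x)\neq c(x)]\leq\eps$.
\item $\mc{C}$ is strongly learnable from every language.
\end{enumerate}
For $\Gamma=\LLP_k$ with $k\geq3$ one can take $\gamma=O(1/\sqrt{k})$.
\end{theorem}

In contrast to \cite{MS24}, the bag size of the weak learner does not depend on $\eps$. A single weak learner for bags of size three gives strong learners for all constant bag sizes. The remaining case, proved in Section~\ref{sec:duality}, needs no assumption.

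\begin{theorem}[Weak to strong learning from finite duality]\label{thm:duality}
Every language with finite duality is boostable, by a uniform reduction running in time $\poly(n,1/\eps)$.
\end{theorem}

Our last result settles the two questions on MIL from \cite{MS24} in the PAC model. Its parts are proved in Sections~\ref{sec:milalg} and~\ref{sec:millower}.

\begin{theorem}[The threshold for MIL]\label{thm:mil}
For $1\leq k\leq K$ let
\[
\tau(k,K)=\frac{1}{2-(1-1/k)^K}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item A $(\tau(k,K)+\delta)$-learner from $\MIL_K$, with $\delta>0$, yields a $(1-\eps)$-learner from $\MIL_k$. The reduction is uniform and runs in time $\poly(n,K,1/\delta,1/\eps)$.
\item Assume LWE. For all constants $k\leq K$ and $\gamma<\tau(k,K)$, some class of polynomial-size circuits has a uniform $\gamma$-learner from $\MIL_K$ and is not strongly learnable from $\MIL_k$.
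\end{enumerate}
\end{theorem}

We have $\tau(1,1)=1/2$, $\tau(2,2)=4/7$ and $\tau(k,k)<e/(2e-1)<0.613$. Hence one fixed accuracy can be boosted at every bag size. If $K\geq k\ln(1/\delta)$ then $\tau(k,K)\leq 1/2+\delta/2$, so accuracy $1/2+\delta$ on the larger bags suffices.

\subsection{Overview of Techniques}

{\bf Impossibility} (Theorems~\ref{thm:imposs} and~\ref{thm:mil}(b)). Consider $\LLP_2$ and a long odd cycle. Make exponentially many disjoint copies of each edge, and let each endpoint display only its vertex of the cycle. The resulting bags are disjoint, so they are realizable. A learner that cannot tell which edge an endpoint came from must still, in effect, $2$-color the cycle. It can satisfy nearly all edges, but not all.

The difficulty is that a weak learner has to succeed on every distribution, including those that put unrelated endpoints in one bag. Such bags carry information about the hidden labels, and we arrange for this information to be a key. The labels encode a secret $z$, and every instance contains an obfuscated program that reveals the whole concept once it is shown enough informative bags to compute $z$. The hard distribution is independent of $z$, so it never opens the program. The main step is Lemma~\ref{lem:decode}, which decodes $z$ from polynomially many arbitrary local constraints, even though an adversary selects them from an exponentially large set. Distributions concentrated on few instances are handled by solving the CSP directly. This is the only place where tractability is used.

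\smallskip\noindent
{\bf Learning from hardness} (Theorem~\ref{thm:hard}). For NP-complete languages that last step fails, and its failure gives an algorithm. Take $d=O(\log n)$ instances, place a satisfiable collection of bags on them, and run the weak learner. If it always succeeded, it would approximate the CSP faster than Gap-ETH permits. When it fails, the collection was not realizable, so any assignment satisfying it is \emph{not} the true labeling. We can thus exclude one labeling of any $d$ instances without seeing a label. By the Sauer--Shelah lemma few labelings of a slightly larger sample survive, and the halving algorithm turns them into a short list of classifiers.

\smallskip\noindent
{\bf Finite duality and MIL} (Theorems~\ref{thm:duality} and~\ref{thm:mil}(a)). Finite duality provides an operation that combines several classifiers and satisfies every bag violated by at most one of them. It takes the place of majority in Schapire's recursion. For MIL we form negative bags from $K$ independent negative instances. A classifier with false positive rate $v$ satisfies them with probability $(1-v)^K$, and comparing this curve with its chord on $[0,1/k]$ gives the threshold.

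\section{Preliminaries}

\begin{lemma}[Occam and Hoeffding bounds]\label{lem:occam}
Fix a finite family $\mc{H}$ of classifiers and draw $s$ independent bags. Except with probability $|\mc{H}|e^{-\delta s}$, every member of $\mc{H}$ that satisfies all of them has accuracy at least $1-\delta$. Except with probability $2|\mc{H}|e^{-2\delta^2s}$, the empirical and true accuracies of every member differ by at most $\delta$.
\end{lemma}

In particular, fresh bags let us \emph{select} from a polynomial-size list a classifier within $\delta$ of the best, with probability $1-o(1)$.

\begin{lemma}[Multiplicative weights \cite{FS97}]\label{lem:mw}
Let $\Omega$ be finite and let $a(\omega,h)\in[-W,W]$ be an efficiently computable payoff. Suppose that, given any distribution $Q$ on $\Omega$, an oracle returns $h$ with $\E_{\omega\sim Q}\,a(\omega,h)\geq b$. Then $T=O(W^2\eta^{-2}\log(2|\Omega|))$ calls and $\poly(|\Omega|,T)$ further work give $h_1,\dots,h_T$ with $\frac1T\sum_t a(\omega,h_t)\geq b-\eta$ for every $\omega\in\Omega$.
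\end{lemma}

When a weak learner serves as this oracle, its input distribution is explicit. We can therefore check its output and repeat failed calls.

\begin{theorem}[Schaefer \cite{Sch78}; see \cite{Che09}]\label{thm:schaefer}
If $\Gamma$ is Schaefer, then a partial assignment can be extended in polynomial time to satisfy a given collection of $\Gamma$-bags, whenever an extension exists. If $\Gamma$ is not Schaefer and neither constant assignment satisfies all its relations, then every relation closed under complementing all coordinates is definable from $\Gamma$ by conjunction, equality and existential quantification.
\end{theorem}

\begin{theorem}[Guruswami--Sudan \cite{GS99}]\label{thm:gs}
Given $L$ points of $\F_q^2$ and an integer $t>\sqrt{\lambda L}$, all polynomials of degree less than $\lambda$ whose graphs contain at least $t$ of the points can be listed in time $\poly(L,q)$.
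\end{theorem}

\begin{theorem}[Cryptographic tools]\label{thm:crypto}
Under LWE the following exist, with security parameter $\lambda$ and security against polynomial-size circuits.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item Pseudorandom functions and permutations \cite{GGM86,LR88}, and computationally hiding commitments \cite{Nao91}. With probability $1-o(1)$ over the public random string of the commitment scheme, no commitment opens to two messages.
\item Non-interactive zero-knowledge proofs for NP with a common reference string $\crs$ \cite{PS19,FLS99}. Honest proofs are accepted. With probability $1-o(1)$ over $\crs$, no false statement of a given polynomial length has an accepted proof. A simulator generates $\crs$ with a trapdoor, and then generates each proof from the trapdoor, the statement and fresh coins. For polynomially many true statements its output is indistinguishable from the real one, even given the witnesses.
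\item Lockable obfuscation \cite{GKW17,WZ17,GKVW20}. Given a circuit $P$ with $\lambda$ output bits, a message $\kappa$ and a lock $z\in\bits^\lambda$, the algorithm $\Obf(P,\kappa,z)$ outputs a polynomial-size program that returns $\kappa$ on every input $x$ with $P(x)=z$. If $z$ is uniform and independent of $(P,\kappa)$, the program is indistinguishable, even given $(P,\kappa)$, from one simulated from $\lambda$ and the sizes of $P$ and $\kappa$.
\end{enumerate}
\end{theorem}

\section{A Locked Concept Class}\label{sec:locked}

This section gives the construction behind both impossibility results. Throughout, $\lambda$ is sufficiently large.

\subsection{Decoding from adversarial clues}

Fix a constant $d_0$ and an index set $I$ with $|I|\leq2^{2\lambda}$. Let
\[
\Delta=(2\lambda+3)d_0+2,\qquad N=q^2,\qquad M=(N+1)^{2d_0}+\lambda+d_0,
\]
where $q$ is the least power of two exceeding $\lambda\Delta$. View $z\in\bits^\lambda$ as the coefficient vector of a polynomial $p_z$ over $\F_q$ of degree less than $\lambda$. Let $\Enc(z)\in\F_2^N$ be the indicator vector of its graph in $\F_q^2$.

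Let $\mc{A}$ be the $(N+1)$-dimensional space of affine functions $\F_2^N\to\F_2$, and attach a function $\ell_\alpha\in\mc{A}$ to every $\alpha\in I$. A \emph{clue} of length $d$ consists of distinct indices $\alpha_1,\dots,\alpha_d$ and a string $b\in\F_2^d$. It is \emph{true for} $z$ if
\[
\big(\ell_{\alpha_1}(\Enc(z)),\dots,\ell_{\alpha_d}(\Enc(z))\big)\neq b.
\]
Two clues are \emph{disjoint} if they share no index.

\begin{lemma}\label{lem:decode}
There is a randomized polynomial-time algorithm $\Dec$ with the following property. Let the $\ell_\alpha$ be uniform and $d_0M$-wise independent. With probability at least $1-2^{-\lambda}$ over their choice, for every $z$ and every $M$ pairwise disjoint clues of a common length $d\in[d_0]$ that are true for $z$, the algorithm outputs $z$ with probability at least $1/\poly(\lambda)$ when given the clues and their functions $\ell_\alpha$.
\end{lemma}

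\begin{proof}
We start by linearizing, as in \cite{AG11}. Associate with a clue the tuple $f=(f_1,\dots,f_d)\in\mc{A}^d$, where $f_r=\ell_{\alpha_r}+b_r+1$. The clue is true for $z$ exactly when the product $f_1\cdots f_d$ vanishes at $\Enc(z)$.

\smallskip\noindent
\emph{A random walk.} For a linear space $W$ of polynomial functions of degree at most $d$ on $\F_2^N$, let $T_W=\{f\in\mc{A}^d: f_1\cdots f_d\in W\}$. For $f\in T_W$ and $r\in[d]$, let
\[
U_r(f)=\Big\{f'\in\mc{A}: f'\prod_{j\neq r}f_j\in W\Big\}.
\]
This is a subspace of $\mc{A}$, computable by linear algebra. The \emph{walk} from $f$ has $d$ steps. Step $r$ replaces the $r$th entry of the current tuple by a uniform element of its space $U_r$. The step is \emph{thin} if that space has codimension greater than $\Delta$.

Each step resamples one coordinate given the others, so it preserves the uniform distribution on $T_W$. For each $r$, at most $2^{-\Delta}|\mc{A}|^d$ tuples of $T_W$ have a space $U_r$ of codimension greater than $\Delta$. Therefore
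\[
\sum_{f\in T_W}\Pr[\text{the walk from $f$ has a thin step}]\leq d\,2^{-\Delta}|\mc{A}|^d.
\]
Call $f$ \emph{bad for} $W$ if $f\in T_W$ and this probability exceeds $2^{-d-1}$. At most a $d2^{d+1-\Delta}$ fraction of $\mc{A}^d$ is bad for $W$.

There are at most $2^{(2\lambda+1)d_0}$ clues of length $d$, and the tuples of any fixed $M$ disjoint clues are independent and uniform. For fixed $d$ and $W$, the probability that some $M$ disjoint clues are all bad for $W$ is thus at most
\[
\big(2^{(2\lambda+1)d_0}\cdot d2^{d+1-\Delta}\big)^M\leq2^{-M}.
\]
The ambient space has dimension at most $(N+1)^{d_0}$, so there are at most $2^{(N+1)^{2d_0}}$ choices of $W$. By a union bound, with probability at least $1-2^{-\lambda}$ there are no $d$, $W$ and $M$ disjoint clues of length $d$ that are all bad for $W$. Assume this from now on.

\smallskip\noindent
\emph{Finding a small subspace.} Given true clues, let $W$ be the span of their products and put $Z=\Enc(z)$. Every member of $W$ vanishes at $Z$. Consider the walk from a given clue that is not bad for $W$. Call a step \emph{useful} if all functions in its space $U_r$ vanish at $Z$. At a step that is not useful, the new entry equals $1$ at $Z$ with probability $1/2$. Hence, with probability at least $2^{-d}$, either some step is useful or all $d$ new entries equal $1$ at $Z$. The latter is impossible, because their product lies in $W$. So with probability at least $2^{-d-1}$ some step is useful and not thin.

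The algorithm chooses a random clue, runs the walk, and chooses a random step. With probability at least $2^{-d-1}/(dM)$ it obtains a space $U\subseteq\mc{A}$ of dimension at least $N+1-\Delta$ whose members vanish at $Z$. Their common zeros form an affine space $V\ni Z$ of dimension $N-\dim U\leq\Delta-1$.

\smallskip\noindent
\emph{Recovering $z$.} For each $a\in\F_q$, project $V$ onto the coordinates $\{a\}\times\F_q$. Unit vectors are affinely independent, so the projection contains at most $\Delta$ of them, and we can find these. One of them marks the point $(a,p_z(a))$. We obtain at most $q\Delta$ points that include all $q$ points of the graph of $p_z$. Since $q>\sqrt{\lambda q\Delta}$, Theorem~\ref{thm:gs} gives a polynomial-size list containing $p_z$. The algorithm outputs a random member.
\end{proof}

\subsection{Construction}

The hard distribution will use a language $\Gamma$ of maximum arity $k$, and the weak learner a language $\Gamma'$ of maximum arity $K$. Fix also a constant $\delta\in(0,0.1]$.

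A \emph{template} consists of a constant number of relations $R_1,\dots,R_m\in\Gamma$, of arities $k_1,\dots,k_m$, and for each $i$ a $\poly(\lambda)$-time sampler that outputs $k_i$ strings called \emph{cards}. All cards have the same length. The template has \emph{error} $\eps_0$ if, for all large $\lambda$ and every function $\psi$ from cards to $[0,1]$, the following test fails with probability at least $\eps_0$. Choose $i\in[m]$ uniformly, sample cards $\phi_1,\dots,\phi_{k_i}$, draw independent bits $a_p$ with means $\psi(\phi_p)$, and check that $(a_1,\dots,a_{k_i})\in R_i$.

A \emph{group} of type $i$ is a pair $g=(i,u)$ with $u\in\bits^\lambda$. Its \emph{slots} are the pairs $(g,p)$ with $p\in[k_i]$. We apply Lemma~\ref{lem:decode} with $d_0=kK$ and with one index $(g,r)$ for each group $g$ and each $r\in[k]$. Fix surjections $\sigma_i:\F_2^k\to R_i$. Figure~\ref{fig:setup} generates a concept. It uses a circuit $P_\kappa$, defined in Lemma~\ref{lem:unlock}, that does not depend on $z$ or $\pp$.

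\begin{figure}[!htb]
\begin{mdframed}
\small
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item Sample a key $\kappa$ consisting of a pseudorandom permutation $\Pi$ of $\bits^{2\lambda}$, a pseudorandom function $F$, a $K$-wise independent hash function $H$, and a seed for the functions $\ell_{g,r}$ of Lemma~\ref{lem:decode}. Both $F$ and $H$ map groups to coins for the card samplers.
\item The cards $\phi_{g,1},\dots,\phi_{g,k_i}$ of a group $g$ of type $i$ are the output of sampler $i$ on coins $F(g)\oplus H(g)$. Encode the pairs $(g,p)$, $0\leq p\leq k$, as distinct $2\lambda$-bit strings. The \emph{record} of the slot $(g,p)$ consists of its \emph{name} $\Pi(g,0)$, its \emph{tag} $\Pi(g,p)$ and its card $\phi_{g,p}$.
\item Sample a uniform lock $z\in\bits^\lambda$. The labels of the slots of a group $g$ of type $i$ are the entries of
\[
y_g=\sigma_i\big(\ell_{g,1}(\Enc(z)),\dots,\ell_{g,k}(\Enc(z))\big)\in R_i.
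\]
\item Let $\pp=(\crs,\com,O)$, where $\com$ is a commitment to $\kappa$ together with its public string, and $O=\Obf(P_\kappa,\kappa,z)$.
\item An instance is a triple $(\pp',\mathsf{rec},\pi)$. It is \emph{valid} if $\pp'=\pp$ and $\pi$ is an accepted proof of the statement ``$\com$ opens to a key under which $\mathsf{rec}$ is the record of a slot.''
\item The concept $c$ gives a valid instance the label of its slot, and an invalid instance the label $0$.
\end{enumerate}
\end{mdframed}
\caption{Generating a concept from a template.}\label{fig:setup}
\end{figure}

An outcome of this procedure is \emph{admissible} if the commitment is binding, no false statement has an accepted proof, and the conclusion of Lemma~\ref{lem:decode} holds. This has probability $1-o(1)$. We may add to admissibility any further condition of probability $1-o(1)$, and will do so in Section~\ref{sec:millower}. For an admissible outcome every valid instance belongs to a unique slot, so $c$ is well defined and has a polynomial-size circuit.

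Pad instances so that their length $n=n(\lambda)$ is a strictly increasing polynomial. The \emph{locked class} of the template consists of the concepts of all admissible outcomes, and is empty at other lengths.

\subsection{No strong learner}

\begin{lemma}\label{lem:nostrong}
Assume LWE. If the template has constant error $\eps_0>0$, its locked class has no $(1-\eps_0/4)$-learner from $\Gamma$.
\end{lemma}

\begin{proof}
Let $D$ choose a uniform group $g=(i,u)$ and output the bag $(x_1,\dots,x_{k_i};R_i)$, where $x_p$ consists of $\pp$, the record of $(g,p)$ and a fresh honest proof. For an admissible outcome $D$ is realizable, since $y_g\in R_i$.

Suppose the learner exists. By repetition and selection, it achieves accuracy $1-\eps_0/2$ with probability $1-o(1)$. Consider the polynomial-size experiment that runs Figure~\ref{fig:setup}, trains the learner on $D$, and evaluates its output $h$ on one more bag from $D$. This test bag is violated with probability at most $\eps_0/2+o(1)$.

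We make four changes in order, each of which alters that probability by $o(1)$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item Simulate $O$. This is allowed because the experiment uses $z$ nowhere else.
\item Simulate $\crs$ and all proofs.
\item Replace $\com$ by a commitment to zeros. Its opening is no longer used.
\item Replace $\Pi$ and $F$ by random functions. Their keys are now used only for polynomially many evaluations.
\end{enumerate}
With probability $1-o(1)$ the test group did not occur in training. Up to this error, its type is uniform, its cards are a fresh output of the sampler, and its name and tags are independent uniform strings.

Fix $h$, $\pp$, the trapdoor and the name of the test group. Let $\psi(\phi)$ be the probability that $h$ outputs $1$ on an instance with this name, a uniform tag, card $\phi$ and a simulated proof. Given the type and the cards, the predictions on the test bag are independent bits with means $\psi(\phi_p)$. The bag is therefore violated with probability at least $\eps_0-o(1)$, a contradiction.
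\end{proof}

\subsection{Weak learning reduces to forced bags}\label{sec:forced}

Let $L=\lceil K/\delta\rceil$ and $\theta_0=1$, and define
\[
w_j=\frac{K}{\theta_j}+1,\qquad \theta_{j+1}=\frac{1}{\lambda K^2Mw_j^{K+1}},\qquad s=\lambda^2w_L.
\]
Since $L$ is constant, $s$ is polynomial in $\lambda$. It does not depend on the length of $\pp$.

Fix an admissible outcome and a list $S$ of $s$ bags of $\Gamma'$ satisfied by $c$. The \emph{stripped} list replaces each valid instance by its record and each invalid one by $\bot$. It can be computed from $\pp$. In it, tags identify the slots and names show which slots belong to the same group.

The \emph{frequency} of a group is the fraction of bags in $S$ that contain one of its slots. Frequencies sum to at most $K$. Let $j<L$ be the least index for which the frequencies lying in $[\theta_{j+1},\theta_j)$ sum to at most $\delta$, and put $w=w_j$. A group, and each of its slots, is \emph{heavy} if its frequency is at least $\theta_j$ and \emph{light} if it is below $\theta_{j+1}$. There are fewer than $w$ heavy groups. A bag is \emph{regular} if all its groups are heavy or light. At least $(1-\delta)s$ bags are regular. All of this can be computed from the stripped list.

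A regular bag is \emph{forced} if it is satisfied whenever invalid instances receive $0$, heavy groups receive their true labels, and each light group receives an \emph{arbitrary} tuple from its relation. Otherwise it is \emph{informative}.

\begin{lemma}\label{lem:unlock}
There is a circuit $P_\kappa$, constructible from $\kappa$ in time $\poly(\lambda)$, that takes a stripped list and random coins. If more than $s/(\lambda w)$ bags are informative, it outputs $z$ with probability at least $1/\poly(\lambda)$.
\end{lemma}

\begin{proof}
The \emph{kind} of a regular bag is its set of heavy groups together with its number $r$ of light groups. An informative bag has $1\leq r\leq K$, so there are at most $Kw^K$ kinds to consider. One of them contains more than
\[
\frac{s}{\lambda Kw^{K+1}}=KM\theta_{j+1}s
\]
informative bags. The circuit inverts the tags, guesses this kind, and guesses the label tuples of its at most $K$ heavy groups. The guesses are right with probability $1/\poly(\lambda)$, and then it can recognize the informative bags of that kind.

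Each bag shares a light group with fewer than $K\theta_{j+1}s$ bags, counting itself. The circuit can therefore choose greedily $M$ informative bags with pairwise disjoint sets of light groups. For each, it finds tuples for the $r$ light groups that violate the bag, and takes preimages under the maps $\sigma_i$. This gives a string $b\in\F_2^{kr}$. The true labels satisfy the bag, so the values at $\Enc(z)$ of the $kr$ affine functions of these groups do not form the string $b$. We have $M$ disjoint true clues of length $kr$, and the circuit runs $\Dec$ on them.
\end{proof}

Fix a polynomial-size list of efficiently computable \emph{card rules}, which map cards to bits. A \emph{simple classifier} outputs $0$ on invalid instances, looks up at most $kw_L$ tags in a table, and applies one card rule to all other valid instances.

\begin{lemma}\label{lem:weak}
Suppose a polynomial-time algorithm takes a stripped list and, whenever at most $s/(\lambda w)$ bags are informative, finds with probability at least $0.9$ a simple classifier satisfying at least $\gamma's$ bags. Then the locked class has a uniform $(\gamma'-2\delta)$-learner from $\Gamma'$.
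\end{lemma}

\begin{proof}
The learner draws $s$ bags and builds a list of candidates, starting with the zero classifier. It tries each string $\pp'$ in the sample as the value of $\pp$, strips the sample accordingly, and does two things, with the time bounds that apply to the true $\pp$. First, it runs the given algorithm and lists the result. Second, it runs the program in $\pp'$ on the stripped sample polynomially many times with fresh coins. Whenever a key $\kappa'$ is returned, it evaluates $P_{\kappa'}$ on the same input to get $z'$, and lists the classifier defined by $(\pp',\kappa',z')$ as in Figure~\ref{fig:setup}. Finally it selects a candidate using fresh bags.

For the true $\pp$ there are $2^{O(\lambda w_L)}$ simple classifiers. By Lemma~\ref{lem:occam} and the choice of $s$, with probability $1-o(1)$ all of them, and the zero classifier, have empirical accuracy within $\delta$ of their true accuracy.

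If the sample has no valid instance, the zero classifier satisfies it. Otherwise the true $\pp$ is tried. If more than $s/(\lambda w)$ bags are informative, Lemma~\ref{lem:unlock} shows that $c$ itself is listed with probability $1-o(1)$. If not, a simple classifier of empirical accuracy at least $\gamma'$ is listed with probability at least $0.9$. So with probability at least $0.9-o(1)$ some candidate has accuracy at least $\gamma'-\delta$, and selection loses at most $\delta$ more.
\end{proof}

\section{Impossibility of Boosting for Intermediate Languages}\label{sec:tractable}

We prove Theorem~\ref{thm:imposs}. Take $\Gamma'=\Gamma$, so that $K=k$. We may assume $\gamma\geq1/2$, and we set $\delta=(1-\gamma)/5$.

\smallskip\noindent
{\bf Construction.} Since $\Gamma$ does not have finite duality, there are minimally unsatisfiable collections $B_1,\dots,B_m$ with $m$ arbitrarily large. We call their elements \emph{variables}, and write $R_i$ for the relation of $B_i$. For each $i$ choose an assignment $f_i$ that satisfies every bag except $B_i$.

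Each set of at most $k$ variables supports a bounded number of distinct bags. If $m$ is large, the sunflower lemma \cite{ER60} therefore gives as many bags as we wish whose variable sets have a common pairwise intersection $V_0$. There are at most $2^k$ assignments to $V_0$. So we can fix a collection and a set $J\subseteq[m]$ with $|J|\geq k/\delta$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item the \emph{petals}, the sets of variables of $B_i$ outside $V_0$ for $i\in J$, are pairwise disjoint;
\item the assignments $f_i$, $i\in J$, agree on $V_0$.
\end{enumerate}
The template has relations $R_1,\dots,R_m$. Sampler $i$ always outputs the tuple of variables of $B_i$, so each card is a variable. The card rules are the $f_i$ for $i\in J$.

\smallskip\noindent
{\bf No Strong Learner.} Given $\psi$, round each of its values to a nearest bit. This assignment violates some $B_i$. In the test, $i$ is chosen with probability $1/m$, and all bits take their rounded values with probability at least $2^{-k}$. The template thus has error $2^{-k}/m$, and Lemma~\ref{lem:nostrong} applies.

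\smallskip\noindent
{\bf Existence of a Weak Learner.} We give the algorithm required by Lemma~\ref{lem:weak}. For $i\in J$, let $S_i$ consist of the regular bags in which no light slot has its card in the petal of $B_i$. By (i), a regular bag is missing from at most $k$ of these lists. Choose $i$ with $|S_i|$ largest, so that $|S_i|\geq(1-2\delta)s$.

Label invalid instances by $0$, heavy slots by their true labels, and light slots by applying $f_i$ to their cards. We claim that this satisfies every forced bag in $S_i$. It suffices to show that, for each light group of the bag, the labels of its slots \emph{in the bag} extend to a tuple of its relation. For a group of type $i'\neq i$, use the values of $f_i$ on $B_{i'}$. For a group of type $i$, the slots in the bag have cards in $V_0$. Take any $i'\in J\setminus\{i\}$. The values of $f_{i'}$ on $B_i$ form a tuple of $R_i$, which by (ii) agrees with the labels of those slots. This proves the claim.

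The algorithm draws $t=\lceil(kw+5)/\delta\rceil$ independent uniform bags from $S_i$. It labels invalid instances and light slots as above and treats the heavy slots as unknowns. It then uses Theorem~\ref{thm:schaefer} to satisfy all $t$ bags, and stores the solution as the table of a simple classifier.

The probability that a drawn bag is informative is at most $1/((1-2\delta)\lambda w)$, so all $t$ are forced with probability $1-O(1/\lambda)$. In that case a solution exists by the claim. There are at most $2^{kw}$ assignments to the heavy slots. By Lemma~\ref{lem:occam}, except with probability $e^{-5}$, every solution satisfies at least $(1-\delta)|S_i|\geq(1-3\delta)s$ bags. Lemma~\ref{lem:weak} now gives a uniform learner of accuracy $1-5\delta=\gamma$. \qed

\section{Impossibility of Boosting in MIL below the Threshold}\label{sec:millower}

We prove Theorem~\ref{thm:mil}(b). Take $\Gamma=\MIL_k$ and $\Gamma'=\MIL_K$. Write $\rho=(1-1/k)^K$ and $\tau=\tau(k,K)$, so that
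\begin{equation}\label{eq:tau}
1-\tau=\tau(1-\rho).
\end{equation}
Let $\delta=\min\{0.1,(\tau-\gamma)/6\}$ and $T=\lceil K\lambda/\delta^2\rceil$.

\smallskip\noindent
{\bf Construction.} There are two types. \emph{Positive} groups have the relation $\bits^k\setminus\{0^k\}$, and \emph{negative} groups have the unary relation $\{0\}$. Cards lie in $\bits^T$. For a positive group, choose $p_1,\dots,p_T$ independently and uniformly from $[k]$, each up to statistical error $2^{-\lambda}$. The card of position $p$ has $t$th bit $1$ exactly when $p_t=p$. The card of a negative group is sampled like that of position $1$. The card rules are the $T$ coordinate functions and the zero function.

We add one condition to admissibility: the cards of any $K$ or fewer negative groups are simultaneously zero on at least a $\rho-2\delta$ fraction of the coordinates. For any fixed $F$, these cards are independent because $H$ is $K$-wise independent. Each coordinate is zero in all of them with probability at least $\rho-o(1)$. By Hoeffding's inequality and a union bound, the condition fails with probability at most $(2^\lambda+1)^Ke^{-2\delta^2T}=o(1)$.

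\smallskip\noindent
{\bf No Strong Learner.} All cards have the same distribution, up to statistical error $o(1)$. Let $v$ be the mean of $\psi$ on the card of a negative group. A negative group fails the test with probability $v$, and a positive group passes with probability at most $kv+o(1)$. The test therefore fails with probability at least
\[
\tfrac12\big(v+\max\{0,1-kv\}\big)-o(1)\geq\tfrac1{2k}-o(1).
\]
The template has error $1/(3k)$, and Lemma~\ref{lem:nostrong} applies.

\smallskip\noindent
{\bf Existence of a Weak Learner.} Let the table give a heavy slot the label $0$ if it occurs in a negative bag of the sample, and $1$ otherwise. Every heavy slot of true label $1$ receives $1$. Choose the card rule at random: with probability $\tau$ take a uniform coordinate, and otherwise take the zero function.

A forced positive bag contains either a heavy slot of true label $1$ or all $k$ slots of a light positive group. Otherwise we could violate it by placing a single $1$ outside the bag in each light positive group. In both cases every coordinate rule satisfies the bag, so it is satisfied with probability at least $\tau$.

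In a forced negative bag the heavy slots receive $0$, and all light slots belong to negative groups. By admissibility and \eqref{eq:tau}, it is satisfied with probability at least $1-\tau+\tau(\rho-2\delta)\geq\tau-2\delta$.

Under the promise of Lemma~\ref{lem:weak}, at least $(1-2\delta)s$ bags are forced. The best card rule then satisfies at least $(\tau-4\delta)s$ bags, and we find it by trying all $T+1$. The lemma gives a uniform learner of accuracy $\tau-6\delta\geq\gamma$. \qed

\section{Weak to Strong Learning for NP-Complete Languages}\label{sec:hard}

Call $\Gamma$ \emph{$\gamma$-hard} if there are $\beta,C>0$ such that the following holds for all large $d$. No circuit of size $2^{\beta d}$ finds, for every satisfiable nonempty list of at most $Cd$ bags of $\Gamma$ over $[d]$, an assignment satisfying at least a $\gamma$ fraction of the list.

\begin{lemma}\label{lem:gap}
Assume Gap-ETH. If $\Gamma$ is neither Schaefer nor of finite duality, it is $\gamma$-hard for some $\gamma<1$.
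\end{lemma}

\begin{proof}
No constant assignment satisfies all relations of $\Gamma$, since otherwise finite duality would hold vacuously. Given a $3$-CNF with $t$ clauses, add a variable $v_0$ and replace every occurrence of a variable $v$ by $v\oplus v_0$. Each clause becomes a relation of arity at most four that is closed under complementation. Replace it by its definition from Theorem~\ref{thm:schaefer}, with fresh auxiliary variables, and merge variables that are required to be equal.

For some constant $b$ this gives at most $bt$ bags and $O(t)$ new variables, and it preserves satisfiability. An assignment violating at most a $\zeta/b$ fraction of the bags yields, through $v\mapsto v\oplus v_0$, one violating at most $\zeta t$ clauses. The reduction has linear size, so Gap-ETH gives the lemma with $\gamma=1-\zeta/b$.
\end{proof}

\subsection{Excluding a labeling without seeing labels}

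For a tuple $X=(x_1,\dots,x_d)$ of instances, write $c(X)=(c(x_1),\dots,c(x_d))$. The next lemma constructs an efficient witness that no $d$ instances are shattered. Computable witnesses of this kind were studied in \cite{Ste22,DKRS23}. The advice in the proof is an anti-checker in the sense of Lipton and Young \cite{LY94}.

\begin{lemma}\label{lem:exclude}
Let $\Gamma$ be $\gamma$-hard and let $\mc{C}$ have a $\gamma$-learner from $\Gamma$. For all large $n$ there are $d=O(\log n)$ and a polynomial-size circuit $\Ex:(\bits^n)^d\to\bits^d$ such that $\Ex(X)\neq c(X)$ for every $X$ and every $c\in\mc{C}_n$.
\end{lemma}

\begin{proof}
Consider any $d\leq\log^2n$, and let $\Phi$ range over the satisfiable nonempty lists of at most $Cd$ bags over $[d]$. There are $2^{O(d\log(2d))}\leq2^n$ of them. Let $\Phi[X]$ be obtained from $\Phi$ by substituting $x_j$ for each variable $j$.

The procedure $\Solve(X,\Phi)$ runs the learner $n^2$ times on the uniform distribution over $\Phi[X]$, and returns $h(X)$ for the most accurate output $h$. Say that $X$ \emph{solves} $\Phi$ if this assignment satisfies at least a $\gamma$ fraction of $\Phi$. If $\Phi[X]$ is realizable, this fails with probability at most $3^{-n^2}$. There are at most $2^{nd+n}$ pairs $(X,\Phi)$, so we can fix the random choices in such a way that
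\begin{equation}\label{eq:solve}
\text{if $c(X)$ satisfies all of $\Phi$ for some $c\in\mc{C}_n$, then $X$ solves $\Phi$.}
\end{equation}
Now $\Solve$ is a circuit of size at most $n^a$, for a constant $a\geq1$ independent of $d$. Set $d=\lceil(a+2)\beta^{-1}\log_2n\rceil$.

We claim that for every nonempty set $\mc{X}$ of $d$-tuples there is a list $\Phi$ solved by at most half of $\mc{X}$. Suppose not, and draw $n+1$ independent uniform members of $\mc{X}$. A fixed $\Phi$ is solved by none of them with probability less than $2^{-n-1}$. So for some draw, every $\Phi$ is solved by at least one. Hard-wire these tuples, run $\Solve$ with each, and return the best assignment. This circuit has size $O(n^{a+1})\leq2^{\beta d}$, contradicting $\gamma$-hardness.

Start with all $2^{nd}$ tuples and apply the claim repeatedly, each time keeping only the tuples that solve the chosen list. We obtain lists $\Phi_1,\dots,\Phi_r$, with $r\leq nd+1$, such that every $X$ fails to solve one of them. Fix a satisfying assignment $y_i$ of each $\Phi_i$. Let $\Ex(X)=y_i$ for the first $i$ such that $X$ does not solve $\Phi_i$. By \eqref{eq:solve}, $y_i\neq c(X)$ for every $c\in\mc{C}_n$.
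\end{proof}

\subsection{The list algorithm}

Fix $\eps>0$, and choose an integer $A\geq1$ with $\log_2(eA)/A\leq\eps/10$. Let $t=Ad$. For a $t$-tuple $X$ of instances, define
\[
\mc{Y}(X)=\big\{y\in\bits^t: y|_J\neq\Ex(X|_J)\text{ for every $J\subseteq[t]$ with $|J|=d$}\big\},
\]
where restrictions are taken in increasing order of index. Since $t=O(\log n)$, this set can be enumerated in polynomial time. It contains $c(X)$ for every $c\in\mc{C}_n$. It shatters no $d$ coordinates, so the Sauer--Shelah lemma \cite{Sau72} gives
\begin{equation}\label{eq:sauer}
\log_2|\mc{Y}(X)|\leq d\log_2(et/d)\leq\eps t/10.
\end{equation}
Figure~\ref{fig:list} runs the halving algorithm \cite{Lit88} on this set, for every possible history of labels.

\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} the circuit $\Ex$ as advice, and independent unlabeled instances $X=(x_1,\dots,x_t)$ from $\mu$.\\
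\textbf{Output:} for each $j\in[t]$ and $u\in\bits^{j-1}$, the classifier $h_{j,u}$ that acts on $x$ as follows.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item Let $X'$ be $X$ with its $j$th entry replaced by $x$.
\item Return the majority value of $y_j$ among the $y\in\mc{Y}(X')$ that begin with $u$, breaking ties towards $0$.
\end{enumerate}
\end{mdframed}
\caption{Listing candidate classifiers from unlabeled data.}\label{fig:list}
\end{figure}

\subsection{Proof of Theorem \ref{thm:hard}}

Take $\gamma$ from Lemma~\ref{lem:gap}. The algorithm outputs fewer than $2^t$ circuits of polynomial size. Fix $c\in\mc{C}_n$, and let $h_j=h_{j,u}$ for $u=(c(x_1),\dots,c(x_{j-1}))$.

Consider the members of $\mc{Y}(X)$ that agree with $c(X)$ on the first $j-1$ coordinates. If $h_j(x_j)\neq c(x_j)$, at most half of them also agree on coordinate $j$. Since $c(X)$ always remains, this happens for at most $\log_2|\mc{Y}(X)|$ values of $j$. The classifier $h_j$ does not depend on $x_j$. Taking expectations and using \eqref{eq:sauer},
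\[
\E_X\Big[\frac1t\sum_{j=1}^t\Pr_{x\sim\mu}[h_j(x)\neq c(x)]\Big]=\frac1t\sum_{j=1}^t\Pr_X[h_j(x_j)\neq c(x_j)]\leq\frac{\eps}{10}.
\]
Part (a) follows by Markov's inequality.

For part (b), consider a realizable distribution over bags of any language, of maximum arity $k'$. Let $\mu$ pick a bag and then a uniform position in it. A classifier with error at most $\eps$ under $\mu$ labels an entire bag correctly with probability at least $1-k'\eps$. Selecting from the list with fresh bags gives accuracy at least $1-(k'+1)\eps$, and $\eps$ is arbitrary.

It remains to bound $\gamma$ for $\LLP_k$. By Lemma~\ref{lem:gap}, $\LLP_3$ is $(1-\xi)$-hard for a constant $\xi>0$. Given a list of LLP bags, draw $r$ of them independently and uniformly, keep each with probability $1/2$, and concatenate those kept, adding their labels. Makhija and Saket \cite[Lemma~5.2]{MS24} proved that a classifier of accuracy below $1-\xi$ on the list satisfies this union with probability at most $C_0/\sqrt{\xi r}+e^{-\xi r/8}$, where $C_0$ is an absolute constant. Conditioning on a nonempty union does not increase that probability.

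For $r=\lfloor k/3\rfloor$ the bound is $O(1/\sqrt{k})$. A learner from $\LLP_k$ with higher accuracy therefore gives accuracy $1-\xi$ on the uniform distribution over any realizable list of $\LLP_3$ bags. The proof of Lemma~\ref{lem:exclude} calls the learner only on such distributions, so the lemma applies, and parts (a) and (b) follow as above. \qed

\section{Weak to Strong Learning under Finite Duality}

\subsection{Proof of Theorem \ref{thm:duality}}\label{sec:duality}

Let $m\geq1$ be the bound in the definition of finite duality. We first construct an operation that tolerates one error, following \cite{LLT07}. Over the set $\bits^{m+1}$, take all $\Gamma$-bags that are satisfied by at least $m$ of the $m+1$ coordinate projections. Any $m$ of these bags are satisfied by a common projection. By finite duality, some $g:\bits^{m+1}\to\bits$ satisfies all of them. Consequently, if at most one of the classifiers $h_0,\dots,h_m$ violates a bag, then $x\mapsto g(h_0(x),\dots,h_m(x))$ satisfies it.

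Let $\eta=(m+1)^{-2}$ and $\gamma=1-\eta/2$. Draw $s$ bags. Lemma~\ref{lem:mw} and a $\gamma$-learner give a list of classifiers such that each sampled bag is violated by at most an $\eta$ fraction of the list. Build a complete $(m+1)$-ary tree of depth $r$, with $g$ at the internal nodes and independent uniform members of the list at the leaves. Let $p_r$ be the probability that it violates a fixed sampled bag. Then
\[
p_0\leq\eta,\qquad p_{r+1}\leq\binom{m+1}{2}p_r^2\leq\frac{p_r^2}{2\eta},
\]
so $p_r\leq2\eta\cdot2^{-2^r}$. For $r=\lceil\log_2\log_2(100s)\rceil$, the tree satisfies the entire sample with probability at least $0.99$. It has $(\log s)^{O(1)}$ leaves, and so is described by $\poly(n,\log s)$ bits. By Lemma~\ref{lem:occam}, $s=\poly(n,1/\eps)$ suffices for accuracy $1-\eps$. \qed

\subsection{Proof of Theorem \ref{thm:mil}(a)}\label{sec:milalg}

Let $\rho$ and $\tau$ be as in \eqref{eq:tau}. Draw $s$ bags. Let $\mc{P}$ be the set of positive bags among them, and $\mc{N}$ the set of instances in the negative ones. If either set is empty, a constant classifier satisfies the sample.

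Otherwise, take any distribution $Q$ on $\mc{P}\times\mc{N}$, and run the weak learner on the following realizable distribution. With probability $1-\tau$, output a bag from the first marginal of $Q$. With probability $\tau$, output a negative bag of $K$ independent instances from the second marginal. For the resulting classifier $h$, let $u$ be the probability that it satisfies a bag from the first marginal, and $v$ the probability that it outputs $1$ on the second. Then
\[
(1-\tau)u+\tau(1-v)^K\geq\tau+\delta.
\]
If $v\geq1/k$, the left side is at most $1-\tau+\tau\rho=\tau$. Hence $v<1/k$, and convexity gives $(1-v)^K\leq1-kv(1-\rho)$. Substituting and using \eqref{eq:tau}, we get $(1-\tau)(u-kv)\geq\delta$, and so $u-kv\geq\delta$.

Apply Lemma~\ref{lem:mw} on $\mc{P}\times\mc{N}$ with $\eta=\delta/2$ and the payoff
\[
a((B,x),h)=\mathbf{1}[h\text{ satisfies }B]-k\,h(x).
\]
We obtain $h_1,\dots,h_T$ with $T=O(k^2\delta^{-2}\log(2ks))$. Let $\bar h=\frac1T\sum_th_t$ and $\theta=\max_{x\in\mc{N}}\bar h(x)$. Every $B\in\mc{P}$ then has
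\[
\sum_{x\in B}\bar h(x)\geq\frac1T\sum_{t=1}^T\mathbf{1}[h_t\text{ satisfies }B]\geq k\theta+\frac\delta2,
\]
so it contains an instance with $\bar h(x)>\theta$. The classifier $\mathbf{1}[\bar h(x)>\theta]$ therefore satisfies the entire sample. It is described by $T\cdot\poly(n,K)$ bits, and Lemma~\ref{lem:occam} shows that $s=\poly(n,K,1/\delta,1/\eps)$ suffices. \qed

\section{Conclusion}

Under LWE and Gap-ETH, Schapire's theorem extends to a Boolean aggregation rule exactly when the CSP of the rule is first-order definable or NP-complete. The two cases hold for different reasons. In the first, weak classifiers can be combined so that their errors are corrected. In the second, weak learning is so demanding that it already confines the concept to a short, efficiently computable list. LLP with bags of size two lies between these cases, and there weak and strong learnability differ. For MIL the threshold accuracy is $1/(2-(1-1/k)^K)$.

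\smallskip\noindent
{\bf Limitations.} Theorem~\ref{thm:hard} is a structural result and does not give a practical booster. By Lemma~\ref{lem:exclude}, the classes meeting its hypothesis have VC dimension $O(\log n)$. Its learner takes time $n^{O(\eps^{-1}\log(1/\eps))}$, and we do not know whether $\poly(n,1/\eps)$ is possible. It also uses advice. For a uniform weak learner the advice can be removed at the cost of time $n^{O(\log\log n)}$, by choosing the coins of $\Solve$ at random and searching all lists $\Phi$. The exact threshold for $\LLP_k$ with $k\geq3$, and the classification for more than two instance labels, remain open.

\appendix

\section{Bags without Repeated Instances}\label{app:sets}

Theorem~\ref{thm:mil}, and the conclusion that $\LLP_k$ is boostable exactly when $k\neq2$, also hold if the instances in a bag must be distinct.

The hard distribution of Lemma~\ref{lem:nostrong} already has this property, so the impossibility results are unchanged. In MIL, deleting repeated instances does not change which classifiers satisfy a bag, so the algorithm of Section~\ref{sec:milalg} can delete them.

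For $\LLP_k$ with $k\geq3$ it suffices to prove Lemma~\ref{lem:exclude} for $\LLP_3$. A satisfiable $\LLP_3$ bag with a repeated variable determines the labels of its variables, and can be replaced by at most two bags of size one. This loses a factor of at most two in the gap of Lemma~\ref{lem:gap}, so we may use only lists $\Phi$ without repetitions inside a bag. For tuples $X$ of distinct instances, the proof of Lemma~\ref{lem:exclude} then goes through as written. If $X$ contains an instance twice, let $\Ex(X)$ give the two copies different labels.

\end{document}
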